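\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\f}{\mathcal{F}}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\ga}{\gamma}
\newcommand{\la}{\lambda}
\newcommand{\ka}{\kappa}
\newcommand{\si}{\sigma}
\newcommand{\ep}{\varepsilon}
\newcommand{\de}{\delta}
\newcommand{\De}{\Delta}
\newcommand{\te}{\theta}
\newcommand{\1}{\mathbf{1}}
\newcommand{\stab}{\stackrel{\mathcal{L}-s}{\longrightarrow}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{theo}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[prop]{Remark}

\begin{document}

\title{On the multiplicity of eigenvalues of the quadratic variation for multivariate stable integrals}
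\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We ask how many eigenvalues of the quadratic variation matrix $[X]_t$ can coincide when $X=\int\si\,dL$ is driven by a $d$-dimensional symmetric $\be$-stable L\'evy process, $\be\in(0,2)$. We prove that for every predictable integrand $\si$, almost surely and at all times, each non-zero eigenvalue has multiplicity strictly less than $2/(2-\be)$. In particular, the non-zero eigenvalues are simple when $\be\le1$. The bound is sharp: for each $k\le d$ with $k<2/(2-\be)$ there is an adapted volatility with smooth paths, invertible except at time $1$, for which the $k$ largest eigenvalues of $[X]_1$ coincide almost surely. On the other hand, if the jumps of $L$ span $\R^d$, no collision occurs at any time at which $\si$ has an invertible left limit. At a fixed time and for c\`adl\`ag $\si$, this remains true when jumps of lower activity are added. This gives the non-degeneracy condition for principal component analysis that was left open in \cite{HP21}.
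\end{abstract}

\section{Introduction}\label{sec1}

Principal component analysis has become a standard tool for high frequency data, see e.g.\ \cite{AX19}. It has been known since \cite{A63} that its asymptotic theory depends on the multiplicities of the eigenvalues to be estimated. At a simple eigenvalue the usual $\de$-method applies. At a multiple one the limit laws change and individual eigenvectors are not identified. For a pure jump semimartingale the matrix of interest is the quadratic variation. It is random, so its multiplicities have to be deduced from the dynamics.

Let $L$ be a $d$-dimensional symmetric $\be$-stable L\'evy process, $\be\in(0,2)$, and let
\[
[X]^n_t=\sum_{i=1}^{\lfloor t/\De_n\rfloor}(X_{i\De_n}-X_{(i-1)\De_n})(X_{i\De_n}-X_{(i-1)\De_n})^\top,\qquad \De_n\to0,
\]
be the realised quadratic variation of a process $X$. Heiny and Podolskij obtained the following limit theorem.

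\begin{theo}[{\cite[Theorem 2.2 and Proposition 2.6]{HP21}}]\label{HP1}
Let $X_t=\int_0^t\si_{s-}\,dL_s$, where $\si$ is an $\R^{d\times d}$-valued It\^o semimartingale with locally bounded characteristics, and let $\de_n=(\De_n\log(1/\De_n))^{-1/\be}$. Then, stably in law for the Skorokhod topology,
\begin{equation}\label{clt}
\de_n\left([X]^n_t-[X]_{\De_n\lfloor t/\De_n\rfloor}\right)\stab W_t:=\int_0^t\si_{s-}\,dU_s\,\si_{s-}^\top,
\end{equation}
where $U$ is a matrix-valued $\be$-stable L\'evy process independent of the original $\si$-algebra.
\end{theo}

\noindent
To pass from \eqref{clt} to eigenvalues and eigenvectors they proved a non-degeneracy result.

\begin{theo}[{\cite[Proposition 2.1]{HP21}}]\label{HP2}
If the support of the L\'evy measure of $L$ spans $\R^d$, then for each fixed $t>0$ the matrix $[L]_t$ almost surely has $d$ distinct positive eigenvalues.
\end{theo}

\noindent
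They note that their argument extends to invertible $\si$ independent of $L$, and leave open the problem of finding a simple condition in general. The difficulty is feedback. A volatility that reacts to the past of $L$ may push the eigenvalues towards each other.

Collisions of eigenvalues are well studied for Gaussian matrix processes, see \cite{JN20,SXY21}. For Hermitian L\'evy processes, simplicity of the spectrum at fixed times is deduced in \cite{PR16} from absolute continuity. These arguments rely on the law of the matrix process, which is not available under feedback.

In this article we ask: \emph{how many eigenvalues of $[X]_t$ can a volatility force to coincide?} The answer does not depend on the directions in which $L$ jumps. For $2\le k\le d$, some predictable volatility makes $k$ non-zero eigenvalues coincide with positive probability if and only if
\begin{equation}\label{thr}
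\be>2-2/k .
\end{equation}
Thus double eigenvalues become possible above $\be=1$, triple ones above $\be=4/3$, and so on. We also locate the collisions. Under the spanning condition of Theorem \ref{HP2}, they can occur only at times at which the left limit of the volatility is singular or does not exist, and under \eqref{thr} both mechanisms do occur. This removes the independence assumption in \cite{HP21}, and it extends Theorem \ref{HP2} to all times simultaneously.

The threshold \eqref{thr} is familiar from a commutative problem. The closed ranges of $k$ independent $\be/2$-stable subordinators have a common point in $(0,\infty)$ exactly when \eqref{thr} holds \cite{H77}. For $k=2$ the same threshold appears in the recurrence of oscillating random walks \cite{RF78}. These results correspond to a diagonal quadratic variation, and they guide our construction of collisions. The new point in the upper bound is that rotating the jumps never helps. The reason is that the determinant is affine along rank one directions. This allows us to lift the potential density of the stable subordinator to a family of functions of a matrix which yield supermartingales for all volatilities at once. A similar truncation of the determinant to matrices of a given index was used by \v{S}ver\'ak \cite{S92} in the calculus of variations. As a by-product we find a matrix version of the Dynkin--Lamperti arcsine law. For invertible volatilities we borrow from the theory of random Schr\"odinger operators the proof of Minami's estimate due to Combes, Germinet and Klein \cite{CGK09}.

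Section \ref{sec2} contains the model and the main statements. In Section \ref{sec3} we apply them to principal component analysis. The three main theorems are proved in Section \ref{sec4}.

\section{Notation, model and main results}\label{sec2}

\subsection{Notation}

Throughout, $d\ge2$. We write $\|\cdot\|$ for the Euclidean norm and for the operator norm, $(e_i)$ for the standard basis, and $v^{\otimes2}=vv^\top$. For $K\ge1$, let $\mathcal G_K$ be the set of invertible $\Sigma\in\R^{d\times d}$ with $\|\Sigma\|\le K$ and $\|\Sigma^{-1}\|\le K$. The letters $c,C$ stand for positive constants that depend only on the law of $L$ and, where it appears, on $K$.

Let $\mathcal S_+$ be the cone of symmetric positive semidefinite $d\times d$ matrices. The eigenvalues of $A\in\mathcal S_+$ are $\la_1(A)\ge\dots\ge\la_d(A)$, and we put $\la_0=\infty$ and $\la_{d+1}=0$. The gap
\[
g(A)=\min_{1\le j\le d}\big(\la_j(A)-\la_{j+1}(A)\big)
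\]
is positive exactly when $A$ has $d$ distinct positive eigenvalues. By Weyl's inequalities each $\la_j$ is non-decreasing and $1$-Lipschitz, so $g$ is $2$-Lipschitz. We will use the interlacing inequalities
\begin{equation}\label{inter}
\la_{j+1}(A+v^{\otimes2})\le\la_j(A)\le\la_j(A+v^{\otimes2}).
\end{equation}
For $z>0$ and $0\le j<d$ let $\mathcal A_{z,j}=\{A:\la_{j+1}(A)<z<\la_j(A)\}$. If $A\in\mathcal A_{z,j}$, $y\ge0$ and $q=\langle v,(zI-A)^{-1}v\rangle$, then
\begin{equation}\label{det}
\det(zI-A-yv^{\otimes2})=(1-qy)\det(zI-A),\qquad A+yv^{\otimes2}\in\mathcal A_{z,j}\iff qy<1.
\end{equation}
The first identity is the matrix determinant lemma. For the equivalence, note that if $qy<1$, no eigenvalue meets $z$ along the segment from $A$ to $A+yv^{\otimes2}$. If $qy\ge1$, the determinant at the endpoint is zero or has the opposite sign.

\subsection{The model}

On a filtered probability space $(\Omega,\f,(\f_t)_{t\ge0},\P)$ with the usual conditions, let $L$ be an $(\f_t)$-L\'evy process in $\R^d$ with triplet $(0,0,G)$, where in polar coordinates
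\[
G(dx)=\rho^{-1-\be}\,d\rho\,H(d\te),\qquad \be\in(0,2).
\]
Here $H\neq0$ is a finite symmetric measure on the unit sphere. We set
\[
\al=\be/2\in(0,1),\qquad V_t=\tr[L]_t=\sum_{s\le t}\|\De L_s\|^2 ,
\]
so that $V$ is an $\al$-stable subordinator. A \emph{volatility} is a predictable $\R^{d\times d}$-valued process $\si$ with $\int_0^t\|\si_s\|^\be ds<\infty$ a.s.\ for all $t$. This is the usual integrability condition for stable integrals \cite{RW86}. We study
\begin{equation}\label{model}
X_t=\int_0^t\si_s\,dL_s,\qquad Q_t:=[X]_t=\sum_{s\le t}(\si_s\De L_s)^{\otimes2}.
\end{equation}
For non-negative predictable $F_s(\cdot)$ with $F_s(0)=0$, the compensation formula with $y=\rho^2$ reads
\begin{equation}\label{comp}
\E\sum_{s>0}F_s(\De Q_s)=\frac12\,\E\int_0^\infty ds\int H(d\te)\int_0^\infty F_s\big(y(\si_s\te)^{\otimes2}\big)\,\frac{dy}{y^{1+\al}} .
\end{equation}
Some of our results require the spanning condition
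\begin{equation}\label{S}
\operatorname{span}(\operatorname{supp}H)=\R^d .
\end{equation}
The first is a quantitative form of Theorem \ref{HP2}. Its uniformity in the starting matrix $A$ is what allows us to handle feedback.

\begin{prop}\label{gap}
Assume \eqref{S}. For all $A\in\mathcal S_+$, $\Sigma\in\mathcal G_K$ and $t,\ep>0$,
\[
\P\big(g(A+\Sigma[L]_t\Sigma^\top)\le\ep\big)\le C\ep\,t^{-1/\al}.
\]
\end{prop}

\begin{proof}
By self-similarity we may take $t=1$.

\emph{Step 1.} Let $B=A+\sum_{i=1}^dy_iv_i^{\otimes2}$, where the $v_i$ are deterministic with $\|v_i\|\le K$ and $\sum_iv_i^{\otimes2}\ge cI$, and the $y_i$ are i.i.d.\ with density $f(y)\propto y^{-1-\al}$ on $[1,2)$. We show that $\P(g(B)\le\ep)\le C\ep$, following \cite{CGK09}.

The spectral averaging inequality \cite[(2.2)]{CGK09} states that
\[
\int\langle v,\1_J(A'+yv^{\otimes2})v\rangle f(y)\,dy\le\|f\|_\infty|J|
\]
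for every symmetric matrix $A'$, bounded interval $J$ and unit vector $v$. By rescaling $y$ it holds for all $v$. The number $N_J$ of eigenvalues of $B$ in $J$ satisfies $N_J\le c^{-1}\sum_i\langle v_i,\1_J(B)v_i\rangle$, so $\E N_J\le C|J|$. Let $N_J^i$ be the same count after $y_i$ is replaced by an independent copy. By \eqref{inter} we have $N_J-1\le N_J^i$, and hence
\[
\1_{\{N_J\ge2\}}\le c^{-1}\sum_{i=1}^d\langle v_i,\1_J(B)v_i\rangle\,N_J^i .
\]
Integrating the $i$th term first over $y_i$ gives $\P(N_J\ge2)\le C|J|^2$.

We may assume $\ep<c$, so that $\la_d(B)>\ep$. The spectrum of $B$ lies in $\bigcup_j[\la_j(A),\la_j(A)+2dK^2]$, which is covered by at most $C/\ep$ intervals $[x,x+\ep]$. If $g(B)\le\ep$, one of the corresponding intervals $[x,x+2\ep]$ contains two eigenvalues. A union bound proves the claim.

\emph{Step 2.} By \eqref{S} there are disjoint subsets $\Theta_1,\dots,\Theta_d$ of the sphere, each of positive $H$-measure, such that $\sum_i\te_i^{\otimes2}\ge cI$ whenever $\te_i\in\Theta_i$. Write the squared norm of each jump of $L$ in $[0,1]$ as $2^{-m}y$, with level $m\in\mathbb Z$ and mark $y\in[1,2)$. The intensity factorises. Hence, given the times, directions and levels of all jumps, the marks are i.i.d.\ with density $f$.

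Let $m_*$ be the smallest $m\ge0$ such that for each $i$ there is a jump of level $m$ with direction in $\Theta_i$. Then $\P(m_*>m)\le d\exp(-c2^{m\al})$, so $\E2^{m_*}<\infty$. For each $i$ select the earliest such jump of level $m_*$. Condition on all times, directions and levels, and on all marks except the $d$ selected ones. Then $2^{m_*}(A+\Sigma[L]_1\Sigma^\top)$ has the form treated in Step 1. The conditional probability in question is therefore at most $C\ep2^{m_*}$, and we take expectations.
\end{proof}

\subsection{The maximal multiplicity}

Our main result needs no assumption on $H$ and no regularity of the volatility.

\begin{theo}\label{upper}
For every volatility $\si$ the following holds almost surely: for all $t>0$, every non-zero eigenvalue of $[X]_t$ and of $[X]_{t-}$ has multiplicity strictly less than $2/(2-\be)$.
\end{theo}

\noindent
The bound cannot be improved, whatever the measure $H$.

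\begin{theo}\label{lower}
Let $2\le k\le d$ and $k<2/(2-\be)$.
\begin{itemize}
\item[(a)] There is a volatility with $C^\infty$ paths, invertible at every $t\ne1$, such that almost surely
\[
\la_1([X]_1)=\dots=\la_k([X]_1)>0.
\]
\item[(b)] There are $K\ge1$, a volatility with values in $\mathcal G_K$, and a finite stopping time $\tau$ such that almost surely $\la_1([X]_\tau)=\dots=\la_k([X]_\tau)>0$.
\end{itemize}
\end{theo}

\noindent
Hence the largest attainable multiplicity of a non-zero eigenvalue is
\[
\min\left\{d,\ \left\lceil\frac{2}{2-\be}\right\rceil-1\right\}.
\]
It equals $d$ when $\be$ is close to $2$, in agreement with the Brownian quadratic variation $tI$.

Behind Theorem \ref{upper} is the fact that, by \eqref{det}, the volatility affects the jumps of the characteristic polynomial at $z$ only through the scalar $q$. The same fact gives an exact law that depends on none of $d$, $H$ and $\si$. For a one-dimensional stable subordinator it is the generalised arcsine law of Dynkin and Lamperti \cite[Chapter III]{B96}.

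\begin{prop}\label{arcsine}
Let $z>0$ and assume that $T=\inf\{t:\la_1([X]_t)\ge z\}$ is a.s.\ finite. Then $\det(I-[X]_{T-}/z)$ has the $\mathrm{Beta}(1-\be/2,\be/2)$ distribution.
\end{prop}

\begin{proof}
The process $D_t=\det(I-Q_t/z)\1_{\{t<T\}}$ decreases from $1$ to $0$ and moves only by jumps. For an integer $p\ge1$ we therefore have
\[
1=\sum_{s>0}(D_{s-}^p-D_s^p),\qquad D_{T-}^p=\sum_{s>0}D_{s-}^p\1_{\{D_s=0\}}.
\]
If $D_{s-}>0$, then by \eqref{det} a jump $y(\si_s\te)^{\otimes2}$ of $Q$ multiplies $D$ by $(1-q_s(\te)y)_+$, where $q_s(\te)\ge0$ is predictable. Put $q_s(\te)=0$ if $D_{s-}=0$, and let $J=\frac12\E\iint D_{s-}^p\,q_s(\te)^\al H(d\te)\,ds$. Formula \eqref{comp} gives
\[
1=J\int_0^\infty\frac{1-(1-y)_+^p}{y^{1+\al}}\,dy=\frac J\al\,\frac{\Gamma(p+1)\Gamma(1-\al)}{\Gamma(p+1-\al)},\qquad
\E D_{T-}^p=J\int_1^\infty\frac{dy}{y^{1+\al}}=\frac J\al .
\]
So $D_{T-}\in[0,1]$ has the moments of the $\mathrm{Beta}(1-\al,\al)$ law.
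\end{proof}

\subsection{Invertible volatility and an extension of the model}

The volatility constructed for Theorem \ref{lower}(a) vanishes at the collision time, and the one for (b) has no left limit there. Under \eqref{S} there is no third way to produce a collision.

\begin{theo}\label{simple}
Assume \eqref{S}. For every volatility $\si$ the following holds almost surely: at each $t>0$ at which the left limit $\si_{t-}$ exists and is invertible, both $[X]_{t-}$ and $[X]_t$ have $d$ distinct positive eigenvalues.
\end{theo}

\noindent
The locally stable semimartingales of \cite{HP21} are represented there in the form
\begin{equation}\label{Z}
Z_t=\int_0^t\si_{s-}\,dL_s+Y_t .
\end{equation}
We assume that $\si$ is adapted and c\`adl\`ag, and that $Y$ is a semimartingale without continuous martingale part whose jump compensator has the form $dt\,F^Y_t(dx)$. We also assume that $\int(\|x\|^{\be'}\wedge1)F_t^Y(dx)$ is locally bounded for some $\be'\in(0,\be)$. No independence between $\si$, $L$ and $Y$ is required.

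\begin{prop}\label{fixed}
Assume \eqref{S}, let $Z$ be as in \eqref{Z}, and fix $t>0$. Almost surely on the event $\{\det\si_{t-}\ne0\}$, the matrix $[Z]_t$ has $d$ distinct positive eigenvalues.
\end{prop}

\begin{proof}
All sums run over $s\in(t-h,t]$, and $h\downarrow0$. After localisation, $\E\sum(\|\De Y_s\|^{\be'}\wedge1)=O(h)$. Hence
\[
\sum\|\De Y_s\|^2\le\Big(\sum\|\De Y_s\|^{\be'}\Big)^{2/\be'}=O_\P(h^{2/\be'})=o_\P(h^{1/\al}).
\]
Moreover, $V_t-V_{t-h}=O_\P(h^{1/\al})$ and $\sup_{t-h<s\le t}\|\si_{s-}-\si_{t-h}\|\to0$. The Cauchy--Schwarz inequality yields
\begin{equation}\label{exp}
[Z]_t=[Z]_{t-h}+\si_{t-h}\big([L]_t-[L]_{t-h}\big)\si_{t-h}^\top+o_\P(h^{1/\al}).
\end{equation}
Apply Proposition \ref{gap} conditionally on $\f_{t-h}$, with threshold $\ep h^{1/\al}$. Since $g$ is Lipschitz, we get
\[
\limsup_{h\downarrow0}\P\big(g([Z]_t)=0,\ \si_{t-h}\in\mathcal G_K\big)\le C\ep\qquad\text{for every }\ep>0 .
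\]
By Fatou's lemma, $g([Z]_t)>0$ a.s.\ on the event that $\si_{t-}$ lies in the interior of $\mathcal G_K$. Now let $K\to\infty$.
\end{proof}

\begin{rem}
The restriction to a fixed time in Proposition \ref{fixed} is necessary. Take $\si=I$ and let $Y$ jump once, at an independent exponential time $\zeta$. Choose the jump to be $(\la_1-\la_2)^{1/2}v$, where $\la_j=\la_j([L]_{\zeta-})$ and $v$ is a unit eigenvector for $\la_2$. Then $[Z]_\zeta$ has a double eigenvalue, whatever $\be$. So Theorems \ref{upper} and \ref{simple} do not extend to the whole class \eqref{Z}.
\end{rem}

\section{An application to principal component analysis}\label{sec3}

For $g(A)>0$ let $\Pi_i=\Pi_i(A)$ be the orthogonal projection onto the eigenspace of $\la_i=\la_i(A)$, and put $\Psi(A)=(\la_i,\Pi_i)_{1\le i\le d}$. Set $\Psi(A)=0$ if $g(A)=0$. The map $\Psi$ is smooth on $\{g>0\}$, with derivative
\[
\Psi'(A)B=\Big(\tr(\Pi_iB),\ \sum_{j\ne i}\frac{\Pi_iB\Pi_j+\Pi_jB\Pi_i}{\la_i-\la_j}\Big)_{1\le i\le d}.
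\]
The next result extends \cite[Corollary 2.4]{HP21}, which treats the L\'evy process at a fixed time.

\begin{prop}\label{pca}
Assume \eqref{S}. Let $Z$ be as in \eqref{Z} and suppose that \eqref{clt} holds for $Z$, as it does in the setting of Theorem \ref{HP1}.
\begin{itemize}
\item[(a)] If $t>0$ is fixed and $\si_{t-}$ is a.s.\ invertible, then
\[
\de_n\big(\Psi([Z]^n_t)-\Psi([Z]_t)\big)\stab\Psi'([Z]_t)W_t .
\]
\item[(b)] If $Y=0$ and a.s.\ $\si_{t-}$ is invertible for all $t>0$, then
\[
\de_n\big(\Psi([Z]^n_t)-\Psi([Z]_{\De_n\lfloor t/\De_n\rfloor})\big)\stab\Psi'([Z]_t)W_t
\]
in the Skorokhod topology on every compact interval $[t_0,t_1]\subset(0,\infty)$.
\end{itemize}
\end{prop}

\begin{proof}
Write $A^n_t=[Z]_{\De_n\lfloor t/\De_n\rfloor}$ and $W_t^n=\de_n([Z]^n_t-A^n_t)$.

(a) By \eqref{exp}, $\de_n([Z]_t-A_t^n)=O_\P(\de_n\De_n^{2/\be})=o_\P(1)$. The process $W$ is a.s.\ continuous at $t$. The claim follows from Proposition \ref{fixed} and the $\de$-method.

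(b) By Theorem \ref{simple}, the closure of $\{[Z]_t:t_0/2\le t\le t_1\}$ is a.s.\ a compact subset of $\{g>0\}$. By Taylor's formula the left side therefore equals $\Psi'(A^n_t)W^n_t+o_\P(1)$, uniformly on $[t_0,t_1]$. We have $A^n\to[Z]$ pathwise in the Skorokhod topology. Since $U$ is independent of $\f$, the processes $[Z]$ and $W$ a.s.\ have no common jumps. Hence $(A^n,W^n)$ converges stably to $([Z],W)$ in the Skorokhod topology of the pair. The continuous mapping theorem completes the proof.
\end{proof}

\begin{rem}
For $\be>1$ the invertibility assumption cannot be dropped. The volatility of Theorem \ref{lower}(a) is smooth, so Theorem \ref{HP1} applies to it. Nevertheless, the first principal direction of $[X]_1$ is almost surely not unique.
\end{rem}

\section{Proofs of Theorems \ref{upper}, \ref{lower} and \ref{simple}}\label{sec4}

We work with the model \eqref{model}. The eigenvalues of $Q_t$ are non-decreasing in $t$. We will repeatedly use the inequality
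\begin{equation}\label{square}
\|u^{\otimes2}-v^{\otimes2}\|\le\|u-v\|\,(\|u\|+\|v\|).
\end{equation}

\subsection{The basic supermartingales}

Let $\varphi(x)=x^{\al-1}$ for $x>0$ and $\varphi(x)=0$ for $x\le0$.

\begin{lem}\label{phi}
For $q\in\R$ we have $\int_0^\infty|\varphi(1-qy)-1|\,y^{-1-\al}dy\le C|q|^\al$ and
\[
\int_0^\infty\big(\varphi(1-qy)-1\big)\,y^{-1-\al}\,dy\le0,
\]
with equality if $q\ge0$.
\end{lem}

\begin{proof}
By scaling it suffices to consider $q=\pm1$, and then absolute convergence is clear. For $q=-1$ the integrand is negative. For $q=1$, the function $(1-y)^{\al-1}y^{-1-\al}$ has the primitive $-\al^{-1}(1-y)^\al y^{-\al}$ on $(0,1)$. So the integral over $(\ep,\infty)$ equals $\al^{-1}\ep^{-\al}((1-\ep)^\al-1)$, which tends to $0$ as $\ep\downarrow0$.
\end{proof}

\noindent
For $z>0$ and $0\le j<d$ define
\[
h_{z,j}(A)=|\det(zI-A)|^{\al-1}\quad\text{for }A\in\mathcal A_{z,j},\qquad h_{z,j}(A)=0\quad\text{otherwise}.
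\]

\begin{lem}\label{super}
For $s\le t$ we have $\E[h_{z,j}(Q_t)\mid\f_s]\le h_{z,j}(Q_s)$ on $\{\la_j(Q_s)>z\}$.
\end{lem}

\begin{proof}
Write $h=h_{z,j}$. If $\la_{j+1}(Q_s)\ge z$, both sides vanish. It thus suffices to show $\E[h(Q_t)\1_B]\le\E[h(Q_s)\1_B]$ for events $B\in\f_s$ on which $Q_s\in\mathcal A_{z,j}$ and the spectrum of $Q_s$ is at distance at least $1/m_0$ from $z$, for some fixed $m_0$. For $m>m_0$ put
\[
T_m=t\wedge\inf\Big\{u\ge s:\ \la_{j+1}(Q_u)\ge z-1/m\ \text{ or }\ \int_s^u\|\si_r\|^\be dr\ge m\Big\}.
\]
On $B$, for $s<u\le T_m$, we have $Q_{u-}\in\mathcal A_{z,j}$ and $\|(zI-Q_{u-})^{-1}\|\le m$. In particular $h(Q_{u-})\le m^{d(1-\al)}$. The function $h$ is smooth on $\mathcal A_{z,j}$, and $Q$ has finite variation and is the sum of its jumps. Hence, on $B$,
\[
h(Q_{T_m})-h(Q_s)=\sum_{s<u\le T_m}\big(h(Q_u)-h(Q_{u-})\big).
\]
By \eqref{det}, $h(A+yv^{\otimes2})=h(A)\varphi(1-qy)$ for $A\in\mathcal A_{z,j}$. Formula \eqref{comp} and Lemma \ref{phi} show that the sum is absolutely integrable on $B$ and has non-positive expectation there.

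Finally, $h(Q_t)\le\liminf_mh(Q_{T_m})$ on $B$, because either $h(Q_t)=0$ or $T_m=t$ for large $m$. Fatou's lemma gives the claim.
\end{proof}

\subsection{Proof of Theorem \ref{upper}}

Let $k=\lceil1/(1-\al)\rceil\ge2$, so that
\begin{equation}\label{k}
(k-1)(1-\al)<1\le k(1-\al).
\end{equation}
Fix $a>0$ and let $\mathcal C$ be the closed set of $A\in\mathcal S_+$ that have an eigenvalue $z\ge a$ of multiplicity at least $k$. Since $a$ is arbitrary, it suffices to show that a.s.\ neither $Q_t$ nor $Q_{t-}$ ever lies in $\mathcal C$.

\subsubsection{Collision by a jump}

Fix $A\notin\mathcal C$ and $v\in\R^d$, and let $p_y(x)=\det(xI-A-yv^{\otimes2})$. This polynomial is affine in $y$. Suppose that $A+yv^{\otimes2}$ has an eigenvalue $z\ge a$ of multiplicity at least $k$. Its eigenspace contains a non-zero vector orthogonal to $v$. So $z$ is an eigenvalue of $A$, of some multiplicity $m<k$. The derivative $p_y^{(m)}(z)$ is an affine function of $y$ that is non-zero at $0$ and vanishes at the given $y$.

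It follows that $A+yv^{\otimes2}\in\mathcal C$ for at most $d$ values of $y$. By \eqref{comp}, there is a.s.\ no time $t$ with $Q_{t-}\notin\mathcal C$ and $Q_t\in\mathcal C$.

\subsubsection{Collision in a left limit}

For $b>a$ and $0\le j<d$ put
\[
F_{b,j}(A)=\int_a^bh_{z,j}(A)\,dz .
\]
By the first inequality in \eqref{k}, $F_{b,j}(A)<\infty$ for $A\notin\mathcal C$. Let $B=\{\la_j(Q_s)>b,\ F_{b,j}(Q_s)\le m\}$. By Lemma \ref{super} and Tonelli's theorem, $(F_{b,j}(Q_t)\1_B)_{t\ge s}$ is a non-negative supermartingale. We apply the maximal inequality and let $m\to\infty$. Almost surely, for all $j$ and all rational $s\geq 0$ and $b>a$,
\begin{equation}\label{bounded}
Q_s\notin\mathcal C\ \text{ and }\ \la_j(Q_s)>b\quad\Longrightarrow\quad\sup_{t\in\mathbb Q,\ t\ge s}F_{b,j}(Q_t)<\infty .
\end{equation}

Now take a path outside the null sets found so far, and suppose that
\[
\tau=\inf\{t>0:Q_{t-}\in\mathcal C\text{ or }Q_t\in\mathcal C\}<\infty .
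\]
Since $\mathcal C$ is closed, $Q$ is c\`adl\`ag and $Q_0\notin\mathcal C$, the infimum is positive and attained. The path does not jump into $\mathcal C$, so $Q_{\tau-}\in\mathcal C$.

Let $z_0\ge a$ be an eigenvalue of $Q_{\tau-}$ of multiplicity at least $k$, and let $j$ be the number of eigenvalues of $Q_{\tau-}$ above $z_0$. Choose a rational $b\in(z_0,\la_j(Q_{\tau-}))$, and then a rational $s<\tau$ with $\la_j(Q_s)>b$. We have $Q_s\notin\mathcal C$, and $Q_{\tau-}\in\mathcal A_{z,j}$ for all $z\in(z_0,b)$. Fatou's lemma and the second inequality in \eqref{k} give
\[
\liminf_{t\uparrow\tau}F_{b,j}(Q_t)\ge\int_{z_0}^b|\det(zI-Q_{\tau-})|^{\al-1}\,dz=\infty .
\]
This contradicts \eqref{bounded} and proves Theorem \ref{upper}. \qed

\subsection{Proof of Theorem \ref{lower}}

By assumption $\ga:=1-k(1-\al)>0$. After relabelling the coordinates we may assume that $L^1\not\equiv0$. Then $S=[L^1]$ is an $\al$-stable subordinator. We have to drive the $2$-Lipschitz function
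\[
r(A)=\la_1(A)-\la_k(A)
\]
to zero. We first do this for diagonal matrices, using a volatility of rank one. We then extract a single contraction step that tolerates perturbations, and iterate it.

\subsubsection{The diagonal problem}

For $\xi\in[0,1]^k$ define an $\R^k$-valued process $x$ and stopping times $\ka_n$ as follows. Put $x(0)=\xi$ and $\ka_0=0$. Let $M_n=\max_ix_i(\ka_n)$, and let $i_n$ be the first index at which $x(\ka_n)$ is minimal. Set
\[
\ka_{n+1}=\inf\{t\ge\ka_n:\ x_{i_n}(\ka_n)+S_t-S_{\ka_n}\ge M_n\},
\]
and $x(t)=x(\ka_n)+(S_t-S_{\ka_n})e_{i_n}$ for $t\in[\ka_n,\ka_{n+1}]$. In words, the lowest coordinate runs until it reaches or passes the highest. Write $M_\infty=\sup_nM_n$ and $\osc(x)=\max_ix_i-\min_ix_i$.

\begin{lem}\label{leap}
We have $\P(M_\infty>b)\le b^{-\ga}$ for $b\ge1$. Moreover, $\osc(x(\ka_N\wedge N))\to0$ a.s.\ as $N\to\infty$.
\end{lem}

\begin{proof}
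Let $0\le m<z$ and $\ka=\inf\{t:S_t\ge m\}$. We have $\E\ka<\infty$, and $z-S_{t-}\ge z-m$ for $t\le\ka$. Write $\varphi(z-S_\ka)-\varphi(z)$ as a sum of jumps. By Lemma \ref{phi} this sum is absolutely integrable with mean zero, so $\E\varphi(z-S_\ka)=\varphi(z)$.

By the strong Markov property, $\prod_i\varphi(z-x_i(\ka_n))$ is therefore a martingale in $n$ for every $z$. (If $z\le M_n$, it vanishes from step $n$ on.) Hence the function
\[
\Phi(x)=\int_0^b\prod_{i=1}^k\varphi(z-x_i)\,dz,\qquad x\in[0,\infty)^k,
\]
satisfies $\E\Phi(x(\ka_n))=\Phi(\xi)$. Since $k(\al-1)=\ga-1$, we have
\[
\Phi(x(\ka_n))\le\frac{b^\ga}{\ga}\1_{\{M_n<b\}},\qquad\Phi(\xi)\ge\int_1^bz^{\ga-1}dz=\frac{b^\ga-1}{\ga}.
\]
Thus $\P(M_n\ge b)\le b^{-\ga}$ for all $n$, which proves the first claim.

Each step lifts a lowest coordinate to at least the current maximum. So $\min_ix_i(\ka_{n+k})\ge M_n$, and $\osc(x(\ka_{n+k}))\le M_\infty-M_n\to0$. Finally, $S_{\ka_n}\le kM_\infty$ shows that $\sup_n\ka_n<\infty$. Hence $\ka_N\wedge N=\ka_N$ for large $N$.
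\end{proof}

\subsubsection{A robust contraction step}

Let $\eta=e^{-2}$ and $\Xi=(\eta\mathbb Z\cap[0,1])^k$. For $A\in\mathcal S_+$ with $r(A)\le1$, define $\xi(A)\in\Xi$ by rounding the numbers $\la_i(A)-\la_k(A)$, $i\le k$, down to multiples of $\eta$. Choose measurably an orthogonal matrix $O(A)$ whose $i$th column is an eigenvector for $\la_i(A)$. By changing signs we make its first row non-negative.

\begin{lem}\label{step}
There are $T\ge1$ and $\ep\in(0,1]$ and, for each $\xi\in\Xi$, an $\R^d$-valued process $w^\xi$ and a random variable $\chi^\xi\ge\eta$, both functionals of $(L_t)_{t\le T}$, with the following properties.
\begin{itemize}
\item[(i)] The process $w^\xi$ is adapted to $L$, has non-negative coordinates and satisfies $\|w^\xi\|\le1$. Its paths are $C^\infty$ and supported in $(0,T)$, and each derivative has a deterministic bound.
\item[(ii)] $\E\log\chi^\xi\le-1$ and $\E(\log\chi^\xi)^2<\infty$.
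\item[(iii)] If $r(A)\le1$, $\xi=\xi(A)$ and $\sup_{t\le T}\|\si_t-O(A)w^\xi_te_1^\top\|\le\ep$, then
\[
r\Big(A+\sum_{t\le T}(\si_t\De L_t)^{\otimes2}\Big)\le\chi^\xi .
\]
\end{itemize}
\end{lem}

\begin{proof}
Start the process $x$ from $\xi$ and put $\omega_N=\osc(x(\ka_N\wedge N))\le M_\infty$. By Lemma \ref{leap} and dominated convergence, $\E\log(\eta+\omega_N)\to-2$. Since $\Xi$ is finite, we can fix $N$ such that $\E\log(\eta+\omega_N)<-1$ for all $\xi\in\Xi$. Let $T=N+1$.

Put $u_t=e_{i_n}\in\R^d$ if $\ka_n<t\le\ka_{n+1}$ and $t\le\ka_N\wedge N$, and $u_t=0$ for all other $t\in\R$. Let $w^\xi$ be the convolution of $u$ with a smooth probability density supported in $(0,\ep)$. Then (i) holds. Define
\[
\chi^\xi=\eta+\omega_N+6\sum_{t\le T}\big(\ep+\|w_t^\xi-u_t\|\big)\|\De L_t\|^2\ \le\ \eta+M_\infty+18V_T .
\]
Since $u$ is left-continuous, $w^\xi_t\to u_t$ for every $t$ as $\ep\downarrow0$. Hence $\chi^\xi\to\eta+\omega_N$ a.s. Both $M_\infty$ and $V_T$ have polynomially decaying tails, so dominated convergence gives (ii) for small $\ep$.

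For (iii), consider $B=A+\sum_{t\le T}(O(A)u_t\De L^1_t)^{\otimes2}$. It is diagonal in the basis given by $O(A)$, and its $k$ largest eigenvalues are
\[
\la_i(A)-\xi_i+x_i(\ka_N\wedge N),\qquad i\le k,
\]
in some order. Therefore $r(B)\le\eta+\omega_N$. Since $\|\si_t\|\le2$, inequality \eqref{square} shows that the matrix in (iii) differs from $B$ by at most $3\sum_{t\le T}(\ep+\|w^\xi_t-u_t\|)\|\De L_t\|^2$ in norm. As $r$ is $2$-Lipschitz, (iii) follows.
\end{proof}

\subsubsection{Iteration}

We construct recursively stopping times $t_n$ and $\f_{t_n}$-measurable variables $R_n\ge\eta^n$ with $r(Q_{t_n})\le R_n$, starting from $t_0=0$ and $R_0=1$. The two parts of the theorem differ only in the choice of a time scale $\ell_n$ and a deterministic function $\psi$:
\begin{align*}
\text{(a)}\qquad&\ell_n=\frac1{T(n+1)(n+2)},&&\psi(t)=\ep e^{-1/|1-t|},\quad\psi(1)=0;\\
\text{(b)}\qquad&\ell_n=R_n^\al,&&\psi(t)=\ep .
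\end{align*}
Given the construction up to time $t_n$, put
\[
t_{n+1}=t_n+T\ell_n,\qquad a_n=R_n^{1/2}\ell_n^{-1/\be},\qquad A_n=Q_{t_n}/R_n,\qquad L^{(n)}_s=\ell_n^{-1/\be}(L_{t_n+\ell_ns}-L_{t_n}).
\]
The process $L^{(n)}$ is a copy of $L$ independent of $\f_{t_n}$. Let $w^{(n)}$ and $\chi_n$ be the functionals of Lemma \ref{step} for $\xi=\xi(A_n)$, evaluated at $L^{(n)}$. Set $R_{n+1}=R_n\chi_n$ and
\begin{equation}\label{sigma}
\si_t=\psi(t)I+a_nO(A_n)\,w^{(n)}_{(t-t_n)/\ell_n}\,e_1^\top,\qquad t_n\le t\le t_{n+1}.
\end{equation}

We claim that $\psi\le\ep a_n$ on $[t_n,t_{n+1}]$. In case (b) this holds because $a_n=1$. In case (a) we have $t_n=n/(n+1)$, so $\psi\le\ep e^{-n-1}$ on this interval, while $a_n\ge\eta^{n/2}=e^{-n}$. Since
\[
Q_{t_{n+1}}/R_n=A_n+\sum_{s\le T}\big(a_n^{-1}\si_{t_n+\ell_ns}\De L^{(n)}_s\big)^{\otimes2},
\]
Lemma \ref{step}(iii) gives $r(Q_{t_{n+1}})\le R_{n+1}$. This closes the recursion.

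By Lemma \ref{step}(ii) and the strong law for martingale differences with bounded second moments,
\begin{equation}\label{decay}
\limsup_{n\to\infty}n^{-1}\log R_n\le-1\qquad\text{a.s.}
\end{equation}
Thus $\tau=\lim_nt_n$ is a.s.\ finite, and $\tau=1$ in case (a). Put $\si_t=\psi(t)I$ for $t\ge\tau$. Then $\si$ is a sum of continuous adapted processes, hence predictable. The first row of $O(A_n)$ and the coordinates of $w^{(n)}$ are non-negative, so \eqref{sigma} gives $\det\si_t\ge\psi(t)^d$.

In case (b) we get $\|\si_t\|\le2$ and $\det\si_t\ge\ep^d$, so $\si$ takes values in some $\mathcal G_K$. In case (a), $\si_t$ is invertible for $t\ne1$. For each $m\ge0$, the $m$th derivative of the second term in \eqref{sigma} is $O(a_n\ell_n^{-m})$, which tends to $0$ by \eqref{decay}. So the paths of $\si$ are a.s.\ smooth, also at $t=1$.

In both cases $r(Q_{\tau-})=\lim_nr(Q_{t_n})=0$. The time $\tau$ is predictable, so $\De L_\tau=0$ and $Q_\tau=Q_{\tau-}$ a.s. Finally, $Q_\tau\ne0$ because $L$ jumps in $(0,t_1)$, where $\si$ is invertible. \qed

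\subsection{Proof of Theorem \ref{simple}}

We assume \eqref{S}. For $\Sigma\in\mathcal G_K$ write $Q^\Sigma_t=\Sigma[L]_t\Sigma^\top$. The idea is that $\log g(Q)$ drifts upwards when the volatility is constant, and that this drift survives small perturbations.

\subsubsection{Preliminary results}

\begin{lem}\label{frozen}
As $\de\downarrow0$,
\[
p(\de):=\sup_{\Sigma\in\mathcal G_K,\ g(A)\ge1}\P\big(g(A+Q_t^\Sigma)\le\de\text{ for some }t\ge0\big)\longrightarrow0 .
\]
\end{lem}

\begin{proof}
Let $\de\le1/2$ and $t_0>0$. The gap falls to $\de$ or below before time $t_0$ with probability at most $\P(4K^2V_{t_0}\ge1)$. Let $\tau$ be the first time $t\ge t_0$ with $g(A+Q^\Sigma_t)\le\de$. Given $\tau<\infty$, the gap remains at most $2\de$ on $[\tau,\tau+\de^\al]$ with probability at least $\P(2K^2V_1\le1)>0$. Proposition \ref{gap} now yields
\[
c\,\de^\al\,\P(\tau<\infty)\le\int_{t_0}^\infty\P\big(g(A+Q^\Sigma_t)\le2\de\big)\,dt\le C\de\,t_0^{1-1/\al}.
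\]
Since $\al<1$, the claim follows by letting first $\de\downarrow0$ and then $t_0\downarrow0$.
\end{proof}

\noindent
The second lemma controls how much a single jump can reduce the gap.

\begin{lem}\label{land}
If $g(A)\ge\de$, $0<\ep\le\de/2$ and $v\in\R^d$, then
\[
\int_0^\infty\1_{\{g(A+yv^{\otimes2})\le\ep\}}\,\frac{dy}{y^{1+\al}}\le C\Big(\frac{\|v\|^2\ep}{\de^2}\Big)^{\al}.
\]
\end{lem}

\begin{proof}
We may assume $A=\operatorname{diag}(\la_1,\dots,\la_d)$. Suppose that $B=A+yv^{\otimes2}$ has $g(B)\le\ep$. Since $\la_d(B)\ge\de$, one of the intervals $[\la_{j+1}(B),\la_j(B)]$ with $1\le j<d$ has length at most $\ep$. By \eqref{inter} it contains $\la_j$. By Cauchy's interlacing theorem it also contains an eigenvalue $\mu$ of the matrix obtained from $B$ by deleting the $j$th row and column.

Thus $|\mu-\la_j|\le\ep$, and the matrix determinant lemma gives
\[
\frac1y=f_j(\mu),\qquad\text{where }f_j(x)=\sum_{i\ne j}\frac{v_i^2}{x-\la_i}.
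\]
On $[\la_j-\ep,\la_j+\ep]$ we have $|f_j'|\le4\|v\|^2/\de^2$. Hence $1/y$ lies in one of $d-1$ fixed intervals of length $l=8\|v\|^2\ep/\de^2$. The substitution $x=1/y$ turns $y^{-1-\al}dy$ into $x^{\al-1}dx$ on $(0,\infty)$. This measure gives each such interval mass at most $l^\al/\al$.
\end{proof}

\subsubsection{Nearly constant volatility}

\begin{lem}\label{near}
For each $K\ge1$ there is $\ep_K\in(0,1]$ with the following property. Let $\Sigma\in\mathcal G_K$ and $s\ge0$ be deterministic, and let $\si$ be a volatility with $\|\si_t-\Sigma\|\le\ep_K$ for all $t>s$. Then a.s.\ $\inf_{t\ge s'}g(Q_t)>0$ for every $s'>s$.
\end{lem}

\begin{proof}
Write $\ep=\ep_K$, to be chosen below. By \eqref{square}, for $A\in\mathcal S_+$ and $s\le u\le t$,
\begin{equation}\label{pert}
\big|g(A+Q_t-Q_u)-g(A+Q^\Sigma_t-Q^\Sigma_u)\big|\le6K\ep\,(V_t-V_u).
\end{equation}

\emph{Step 1.} Let $N\ge2$ and $\ep\le N^{-4}$. Let $\tau\ge s$ be a finite stopping time. On the event that $r:=g(Q_\tau)>0$, define
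\[
\tau'=\big(\tau+(N^2r)^\al\big)\wedge\inf\{t>\tau:g(Q_t)\le r/N\},\qquad r'=g(Q_{\tau'}),\qquad\zeta=1\wedge\log_N(r'/r).
\]
We show that, for $N$ large enough depending only on $K$ and the law of $L$,
\begin{equation}\label{drift}
\E[\zeta^2\mid\f_\tau]\le C,\qquad\E[\zeta\mid\f_\tau]\ge1/2 .
\end{equation}
Condition on $\f_\tau$ and pass to the process $r^{-1/2}(L_{\tau+r^\al t}-L_\tau)$, which is a copy of $L$ in the filtration $(\f_{\tau+r^\al t})$. This reduces the claim to the case $\tau=0$, $r=1$, with $Q$ replaced by $A+Q$ and $g(A)=1$.

Put $T=N^{2\al}$. By \eqref{pert}, we have $\tau'=T$ and $r'\ge N$ whenever
\[
g(A+Q^\Sigma_t)>2/N\ \text{ for all }t,\qquad g(A+Q_T^\Sigma)>2N,\qquad6K\ep V_T\le1/N .
\]
Lemma \ref{frozen}, Proposition \ref{gap} and the scaling of $V$ give
\[
\P(\zeta<1)\le p(2/N)+C/N+\P(6KV_1>N)=:p_N,
\]
and $p_N\to0$ as $N\to\infty$.

Next, $g(A+Q_{t-})\ge1/N$ for $0<t\le\tau'$. So for $x\ge0$ the event $\{r'\le N^{-4-x}\}$ requires a jump in $(0,T]$ from a gap of at least $1/N$ to a gap of at most $N^{-4-x}$. By \eqref{comp} and Lemma \ref{land},
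\[
\P(\zeta\le-4-x)\le CT\,(N^{-2-x})^\al=CN^{-\al x}\le C2^{-\al x}.
\]
Hence $r'>0$ a.s.\ and $\E\zeta^2\le C$, uniformly in $N$. The Cauchy--Schwarz inequality gives $\E[1-\zeta]\le Cp_N^{1/2}$. We fix $N$ so large that \eqref{drift} holds.

\emph{Step 2.} Let $u\ge s$ be deterministic. On $\{g(Q_u)>0\}$, iterate Step 1 from $\tau_0=u$. This gives stopping times $\tau_n$ and gaps $r_n=g(Q_{\tau_n})>0$. By \eqref{drift} and the strong law for martingale differences, $r_n\to\infty$ a.s. In particular $r_{n+1}>r_n$ infinitely often. For each such $n$ we have $\tau_{n+1}-\tau_n=(N^2r_n)^\al$, so $\tau_n\to\infty$. Consequently,
\[
\inf_{t\ge u}g(Q_t)\ge\inf_nr_n/N>0\qquad\text{a.s. on }\{g(Q_u)>0\}.
\]

\emph{Step 3.} Let $s\le u<t$. Use \eqref{pert} and Proposition \ref{gap} with threshold $\ep^{1/2}(t-u)^{1/\al}$ to get
\[
\P(g(Q_t)=0\mid\f_u)\le C\ep^{1/2}+\P(6K\ep^{1/2}V_1>1).
\]
Fix $\ep\le N^{-4}$ so small that the right side is at most $1/2$. Then, along any strictly increasing deterministic sequence $(u_i)$ in $(s,s')$, a.s.\ $g(Q_{u_i})>0$ for some $i$. Together with Step 2 this proves the claim for each fixed $s'$, and hence for all $s'$ by monotonicity.
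\end{proof}

\subsubsection{The general case}

For each integer $K\ge1$, each $\Sigma\in\mathcal G_K$ with rational entries and each rational $s\ge0$, define a volatility by
\[
\si'_u=\begin{cases}\si_u&\text{if }u\le s\text{ or }\|\si_u-\Sigma\|\le\ep_K,\\ \Sigma&\text{otherwise.}\end{cases}
\]
Outside a single null set, the conclusion of Lemma \ref{near} holds for all the corresponding quadratic variations $Q'$.

Take such a path and a time $t>0$ at which $\si_{t-}$ exists and is invertible. Choose $K$ such that $\si_{t-}$ lies in the interior of $\mathcal G_K$. Then choose rational $\Sigma\in\mathcal G_K$ and $s<t$ with $\|\si_u-\Sigma\|\le\ep_K$ for all $u\in(s,t)$. For this choice $Q'=Q$ on $[0,t)$, and therefore $g(Q_{t-})>0$.

It remains to pass from $Q_{t-}$ to $Q_t$. Letting $\ep\downarrow0$ in Lemma \ref{land} shows that the set $\{y>0:g(A+yv^{\otimes2})=0\}$ is Lebesgue null whenever $g(A)>0$. By \eqref{comp}, there is a.s.\ no time $t$ with $g(Q_{t-})>0$ and $g(Q_t)=0$. This proves Theorem \ref{simple}. \qed

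\begin{thebibliography}{99}

\bibitem{AX19} Y. A\"it-Sahalia and D. Xiu (2019). Principal component analysis of high-frequency data. \emph{J. Amer. Statist. Assoc.} 114, 287--303.

\bibitem{A63} T. W. Anderson (1963). Asymptotic theory for principal component analysis. \emph{Ann. Math. Statist.} 34, 122--148.

\bibitem{B96} J. Bertoin (1996). \emph{L\'evy Processes}. Cambridge University Press.

\bibitem{CGK09} J.-M. Combes, F. Germinet and A. Klein (2009). Generalized eigenvalue-counting estimates for the Anderson model. \emph{J. Stat. Phys.} 135, 201--216. arXiv:0804.3202.

\bibitem{H77} J. Hawkes (1977). Intersections of Markov random sets. \emph{Z. Wahrsch. Verw. Gebiete} 37, 243--251.

\bibitem{HP21} J. Heiny and M. Podolskij (2021). On estimation of quadratic variation for multivariate pure jump semimartingales. \emph{Stochastic Process. Appl.} 138, 234--254. arXiv:2009.02786.

\bibitem{JN20} A. Jaramillo and D. Nualart (2018). Collision of eigenvalues for matrix-valued processes. arXiv:1802.05410.

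\bibitem{PR16} V. P\'erez-Abreu and A. Rocha-Arteaga (2015). On the process of the eigenvalues of a Hermitian L\'evy process. arXiv:1505.05125.

\bibitem{RF78} B. A. Rogozin and S. G. Foss (1978). Recurrency of an oscillating random walk. \emph{Theory Probab. Appl.} 23, 155--162.

\bibitem{RW86} J. Rosi\'nski and W. A. Woyczy\'nski (1986). On It\^o stochastic integration with respect to $p$-stable motion: inner clock, integrability of sample paths, double and multiple integrals. \emph{Ann. Probab.} 14, 271--286.

\bibitem{SXY21} J. Song, Y. Xiao and W. Yuan (2020). On collision of multiple eigenvalues for matrix-valued Gaussian processes. arXiv:2006.15839.

\bibitem{S92} V. \v{S}ver\'ak (1992). New examples of quasiconvex functions. \emph{Arch. Rational Mech. Anal.} 119, 293--300.

\end{thebibliography}

\end{document}
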